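\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\setlist{topsep=2pt,itemsep=2pt,parsep=0pt}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\md}{\,\mathrm d}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Sc}{\mathcal S}
\newcommand{\fX}{\mathfrak X}
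\newcommand{\ol}{\overline}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\oc}{\overset{\mathrm{oc}}{\rightharpoonup}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{A short proof of homogenization for a Navier--Stokes--Cahn--Hilliard control problem with tiny obstacles and vanishing Reynolds number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a tracking problem with distributed control for the Navier--Stokes--Cahn--Hilliard system with quartic potential and a source term. The domain is three-dimensional and contains $\e$-periodic free-slip Lipschitz obstacles of size $\e^\alpha$, $\alpha>3$, and the Reynolds number vanishes with $\e$. For an outer boundary of class $C^{2,1}$, Chakrabortty, Dutta and Mahato proved that this problem $\Gamma$-converges to its Stokes--Cahn--Hilliard counterpart. They deduced convergence of the optimal values and, along subsequences, strong convergence of the optimal controls. We give a short, self-contained proof. One stability statement yields the existence of weak solutions, the existence of optimal pairs and the homogenization limit. Its compactness part needs only time averages and Rellich's theorem. Uniqueness for the limit system follows from an elementary $L^\infty$ bound. No Bogovski\u{\i} operator, solenoidal extension or $H^2$ or $H^3$ elliptic estimate is used, and the result extends to Lipschitz outer boundaries and to all globally Lipschitz source terms.
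\end{abstract}

\section{Introduction}

The subject of this paper is the homogenization theorem of Chakrabortty, Dutta and Mahato \cite{CDH} for an optimal control problem (OCP) constrained by a Navier--Stokes--Cahn--Hilliard (NSCH) system in a perforated domain. A control is not known to determine the microscopic state, so the OCP is a minimization over control--state pairs. Its limit, in the sense of sequential $\Gamma$-convergence, is an OCP for the Stokes--Cahn--Hilliard (SCH) system. Our aim is to derive this theorem briefly from textbook facts about $H^1$.

\smallskip
\textbf{The state system.}
Remove from a bounded Lipschitz domain $\Om\subset\R^3$ an $\e$-periodic array of Lipschitz obstacles of size $\e^\alpha$, $\alpha>3$, and call the remainder $\Om_\e$. On the time interval $S=(0,T)$, the velocity $u$, pressure $p$, order parameter $\phi$ and chemical potential $\mu$ obey
\begin{equation}\label{eq:system}
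\left\{\begin{aligned}
&\partial_tu+\Rey_\e(u\cdot\nabla)u-\dv(2\nu Du)+\nabla p+\lambda\phi\nabla\mu=\theta,\quad \dv u=0&&\text{in }S\times\Om_\e,\\
&\partial_t\phi+u\cdot\nabla\phi-\Delta\mu+G(\phi)=0,\quad \mu=-\Delta\phi+F'(\phi)&&\text{in }S\times\Om_\e,\\
&u(0)=u_0^\e,\quad\phi(0)=\phi_0&&\text{in }\Om_\e .
\end{aligned}\right.
\end{equation}
The velocity is zero on $\partial\Om$. On the obstacles, its normal component and the tangential stress are zero. The normal derivatives of $\phi$ and $\mu$ vanish on all of $\partial\Om_\e$. The potential is $F(s)=\frac14(s^2-1)^2$, the source $G$ is globally Lipschitz, and $\Rey_\e\to0$. With the conventions $\Om_0=\Om$ and $\Rey_0=0$, the SCH system is the case $\e=0$ of \eqref{eq:system}.

\smallskip
\textbf{The control problem.}
The force $\theta$ is the control. For a weight $\beta>0$ and targets $u_d,\phi_d$, the cost of $\Xi=(\theta,u,\phi,\mu)$ is
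\begin{equation}\label{eq:cost}
J^\e(\Xi)=\frac12\|u-u_d\|^2_{L^2(S\times\Om_\e)}+\frac12\|\phi-\phi_d\|^2_{L^2(S;H^1(\Om_\e))}+\frac\beta2\|\theta\|^2_{L^2(S\times\Om_\e)} .
\end{equation}
It is minimized over all $\Xi$ that solve \eqref{eq:system} weakly.

\smallskip
\textbf{Main results.}
Under the assumptions of Section~\ref{sec:setting}, Theorems~\ref{thm:gamma} and~\ref{thm:ocp} give $\Gamma$-convergence, convergence of the optimal values, and subsequential convergence of optimal pairs with strong convergence of the controls. These are Theorems~4.9 and~4.10 of \cite{CDH}, with the same notions of solution and of convergence. Two hypotheses of \cite{CDH} are dropped: that $\partial\Om\in C^{2,1}$, and that $G\in C^1$ with $G(0)=0$ and $\inf G'>0$. The proof is simpler in four places.
\begin{enumerate}[label=(\arabic*)]
\item We pass to the limit in the equations once. Proposition~\ref{prop:stab} allows the domain and the test spaces to vary, so it applies to Galerkin approximations, to minimizing sequences and to $\e\to0$. It thus also proves the existence of weak solutions, for which \cite{CDH} gives a sketch and references.
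\item One short lemma gives the strong compactness of both $u$ and $\phi$ (Lemma~\ref{lem:compact}). The point is that a solution minus its time average is a test function on the solution's own domain, so no fixed dual space is needed. This replaces the solenoidal extension, the Arzel\`a--Ascoli arguments and the analysis of velocity modes in \cite[Lemmas~5.2, 5.3 and~6.2]{CDH}.
\item Solenoidal test fields that avoid the obstacles are given by an explicit formula (Lemma~\ref{lem:test}), with no Bogovski\u{\i} correction.
\item Uniqueness for the SCH system uses only the bound $\|w\|_{L^\infty}\le C\|(I-\Delta)w\|_{L^2}$, which we prove by truncation. It replaces $H^2$ and $H^3$ regularity for the Neumann problem. Working with $I-\Delta$ also makes a separate equation for the mean of $\phi$ unnecessary.
\end{enumerate}
The auxiliary regularity $\phi\in L^2(S;H^3(\Om))$, obtained in \cite{CDH} for $C^{2,1}$ boundaries, is neither used nor claimed here.

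\smallskip
The role of the exponent $\alpha=3$ for viscous flow past small holes was established by Allaire \cite{Allaire,AllaireSlip}. For the uncontrolled NSCH system with smooth no-slip holes and variable viscosity and mobility, Lu, Pan and Wang \cite{LPW} treat $\alpha>3$, and Pan and Wang \cite{PW} treat $\alpha=3$. An uncontrolled model with free slip and a source is studied in \cite{CDH25}. The use of $\Gamma$-convergence on control--state pairs goes back to Buttazzo and Dal Maso \cite{BDM}; see also \cite{DM}. We know of no proof of the control theorem other than that of \cite{CDH}.

The individual tools used below are known. The extension operator is the classical one of \cite{CSJP,OSY}. Cutting off a vector potential near a small obstacle is taken from Iftimie and Kelliher \cite{IK} and He and Iftimie \cite{HI}. Lemma~\ref{lem:compact} adapts Simon's averaging proof of compactness \cite{Simon}; for related lemmas in perforated domains see \cite{MZ} and the time-shift argument of \cite{GNK}. Condition \eqref{eq:approx} is one half of Mosco convergence \cite{Mosco}. The $L^\infty$ bound is due to Stampacchia \cite{Stamp}, and \eqref{eq:reg} is a form of the usual $L^4(S;H^2)$ estimate for Cahn--Hilliard equations; see, e.g., \cite{GMT}. Testing the equation for $\mu$ with $\mu$ appears in \cite{LPW}, and testing it with $\phi$ to get strong convergence of $\nabla\phi$ appears in \cite{CDH} (see also \cite{PW}). From \cite{CDH} we also keep the comparison of two solutions in $L^2\times H^1$ and the recovery sequence obtained by restricting the control. Our contribution is the way these tools are combined, and the weaker hypotheses that result.

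\smallskip
Sections~\ref{sec:notation} and~\ref{sec:setting} fix the notation and the model, and Section~\ref{sec:main} states the results. The uniform estimates are in Section~\ref{sec:prelim} and the passage to the limit is in Section~\ref{sec:compact}. Section~\ref{sec:hom} treats the SCH system and Section~\ref{sec:control} the control problems.

\section{Notation and function spaces}\label{sec:notation}

Put $\Om_T=S\times\Om$ and $Dv=\frac12(\nabla v+\nabla v^\top)$. For the domains $\Om_\e$, $0\le\e<\e_0$, of Section~\ref{ssec:domain}, with outer normal $\mathbf n$, let
\[
W_\e=H^1(\Om_\e),\qquad
V_\e=\{v\in W_\e^3:\ \dv v=0,\ v=0\text{ on }\partial\Om,\ v\cdot\mathbf n=0\text{ on }\partial\Om_\e\},
\]
and let $H_\e$ be the closure of $V_\e$ in $L^2(\Om_\e)^3$. The $L^2$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and the $L^q$ norm is $\|\cdot\|_q$. Unless indicated, norms are taken over the domain on which the function lives. We shorten $L^p(S;L^q)$ to $L^pL^q$, and similarly for $H^1$. A bar over a function denotes extension by zero to $\Om$. Constants $C$ do not depend on $\e$.

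We use the following standard facts, in which $U\subset\R^3$ is a fixed bounded Lipschitz domain.
\begin{enumerate}[label=(F\arabic*)]
\item There is a bounded linear extension operator $H^1(U)\to H^1(\R^3)$. The space $H^1(U)$ embeds continuously in $L^6(U)$ and compactly in $L^2(U)$ \cite{AF}.
\item (Poincar\'e and Korn; \cite[Ch.~I]{OSY}.) On $U$ one has $\inf_{c\in\R}\|w-c\|_{H^1}\le C\|\nabla w\|$ and $\inf_r\|v-r\|_{H^1}\le C\|Dv\|$, where $r$ runs over the affine fields with $Dr=0$. For $v\in H^1_0(U)^3$ one has $\|v\|_{H^1}\le C\|Dv\|$.
\item The divergence-free fields in $C_c^\infty(\Om)^3$ are dense in $V_0$ \cite[Ch.~I, Theorem~1.6]{Temam}.
\item Let $V\subset H\subset V'$ be a Hilbert triple. If $y\in L^2(S;V)$ and $\partial_ty\in L^2(S;V')$, then $y\in C([0,T];H)$ and $\frac{\mathrm d}{\mathrm dt}\|y\|_H^2=2\langle\partial_ty,y\rangle$ \cite[Ch.~III, Lemma~1.2]{Temam}.
\end{enumerate}

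\section{Problem setting}\label{sec:setting}

\subsection{Domain description}\label{ssec:domain}

Let $\Om$ and $\Oc$ be bounded Lipschitz domains in $\R^3$, with $0\in\Oc$ and $\R^3\setminus\ol\Oc$ connected. Fix $\alpha>3$ and $y_0\in(0,1)^3$. Set $a_\e=\e^\alpha$, $x_\kappa=\e(\kappa+y_0)$ and
\[
\Kc_\e=\{\kappa\in\mathbb Z^3:\e(\kappa+[0,1]^3)\subset\Om\},\qquad
\Om_\e=\Om\setminus\bigcup_{\kappa\in\Kc_\e}(x_\kappa+a_\e\ol\Oc),\qquad\Om_0=\Om .
\]
Let $B$ be the ball about $0$ of radius $R=2\sup_{z\in\Oc}|z|$. Choose $\e_0\in(0,1)$ such that $R\e_0^{\alpha-1}$ is at most the distance from $y_0$ to the boundary of the unit cube. For $0<\e<\e_0$ the balls $B_\kappa=x_\kappa+a_\e B$, $\kappa\in\Kc_\e$, have disjoint closures inside $\Om$, and
\begin{equation}\label{eq:volume}
|\Om\setminus\Om_\e|\le\sum_{\kappa\in\Kc_\e}|B_\kappa|\le C\e^{-3}a_\e^3 .
\end{equation}

\subsection{Model assumptions}

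The following are in force in every statement below. The constants $T,\nu,\lambda,\beta$ are positive, $F(s)=\frac14(s^2-1)^2$, and $G:\R\to\R$ is globally Lipschitz. For $\e>0$ we have $0<\Rey_\e\le1$, and $\Rey_\e\to\Rey_0=0$ as $\e\to0$. The data satisfy
\[
u_d\in L^2(\Om_T)^3,\quad \phi_d\in L^2(S;W_0),\quad \phi_0\in W_0,\quad u_0^\e\in H_\e\ \ (0\le\e<\e_0),
\]
and $\ol{u_0^\e}\to u_0^0$ in $L^2(\Om)^3$ as $\e\to0$.

\subsection{Weak formulation}

We allow subspaces in the definition so that it covers Galerkin approximations. The energy is
\[
\Ec(u,\phi)=\frac12\|u\|^2+\frac\lambda2\|\nabla\phi\|^2+\lambda\int_{\Om_\e}F(\phi)\md x .
\]

\begin{definition}\label{def:weak}
Let $0\le\e<\e_0$ and let $V\subset V_\e$, $W\subset W_\e$ be closed subspaces. Let $\theta\in L^2(S\times\Om_\e)^3$, $\phi^\ini\in W$, and let $u^\ini$ lie in the $L^2$ closure of $V$. A \emph{solution in $(V,W)$} is a triple
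\begin{equation}\label{eq:class}
u\in L^\infty L^2\cap L^2(S;V),\qquad\phi\in L^\infty(S;W),\qquad\mu\in L^2(S;W)
\end{equation}
such that, for a.e.\ $t\in S$ and all $v\in V$, $w\in W$,
\begin{align}
(u(t)-u^\ini,v)&=\int_0^t\big[(\Rey_\e\,u\otimes u-2\nu Du,\nabla v)+(\theta-\lambda\phi\nabla\mu,v)\big]\md s,\label{eq:u}\\
(\phi(t)-\phi^\ini,w)&=\int_0^t\big[(\phi u-\nabla\mu,\nabla w)-(G(\phi),w)\big]\md s,\label{eq:phi}\\
(\mu(t),w)&=(\nabla\phi(t),\nabla w)+(F'(\phi(t)),w).\label{eq:mu}
\end{align}
It is \emph{dissipative} if, for a.e.\ $t\in S$,
\begin{equation}\label{eq:energy}
\Ec(u(t),\phi(t))+\int_0^t\big[2\nu\|Du\|^2+\lambda\|\nabla\mu\|^2\big]\md s
\le\Ec(u^\ini,\phi^\ini)+\int_0^t\big[(\theta,u)-\lambda(G(\phi),\mu)\big]\md s .
\end{equation}
A \emph{weak solution at level $\e$} is a solution in $(V_\e,W_\e)$ with $u^\ini=u_0^\e$ and $\phi^\ini=\phi_0|_{\Om_\e}$. For $\e>0$ it is also required to be dissipative.
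\end{definition}

H\"older's inequality, the embedding $H^1\subset L^6$ and $\|u\|_4^2\le\|u\|^{1/2}\|u\|_6^{3/2}$ give
\begin{equation}\label{eq:products}
u\otimes u\in L^{4/3}L^2,\qquad\phi\nabla\mu\in L^2L^{3/2},\qquad\phi u,\ F'(\phi),\ G(\phi)\in L^2L^2 .
\end{equation}
These five norms are bounded in terms of the norms in \eqref{eq:class} and the Sobolev constant of $\Om_\e$.

\begin{remark}\label{rem:same}
By \eqref{eq:products}, equations \eqref{eq:u} and \eqref{eq:phi} say that $u$ and $\phi$ take their initial values and that the two integrands are the derivatives $\partial_tu\in L^{4/3}(S;V')$ and $\partial_t\phi\in L^2(S;W')$. For $\e=0$ we even have $\partial_tu\in L^2(S;V')$. By (F4), $\phi$ is continuous in time with values in $L^2$, and so is $u$ when $\e=0$. Next, every $v\in V_\e$ satisfies $(v,\nabla g)=0$ for $g\in W^{1,3/2}(\Om_\e)$. Taking $g=\phi w$ and $g=|v|^2$ gives
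\begin{equation}\label{eq:skew}
(v\cdot\nabla\phi,w)=-(\phi v,\nabla w),\qquad(v\otimes v,\nabla v)=0 .
\end{equation}
Time-dependent test functions can be used by density. Hence our weak solutions are exactly those of \cite[Definition~3.1]{CDH} for $\e>0$, and the states of the limit OCP of \cite{CDH} for $\e=0$.
\end{remark}

\section{The control problems and main results}\label{sec:main}

\subsection{The microscopic and homogenized control problems}

For $0\le\e<\e_0$ let
\[
\fX^\e=L^2(S\times\Om_\e)^3\times L^2(S;W_\e^3)\times\big(L^2(S;W_\e)\cap C([0,T];L^2(\Om_\e))\big)\times L^2(S;W_\e).
\]
The admissible set $\Ac^\e$ consists of those $\Xi=(\theta,u,\phi,\mu)\in\fX^\e$ for which $(u,\phi,\mu)$ is a weak solution at level $\e$ with force $\theta$. With $J^\e$ from \eqref{eq:cost}, put
\[
\Jc^\e=J^\e\ \text{ on }\Ac^\e,\qquad\Jc^\e=+\infty\ \text{ on }\fX^\e\setminus\Ac^\e,\qquad m_\e=\inf\Jc^\e .
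\]
The space $\fX^\e$ is larger than its analogue in \cite{CDH}. This is harmless, since only $\Ac^\e$ carries finite values. An element of $\Ac^\e$ with cost $m_\e$ is called an \emph{optimal pair}.

We treat two kinds of sequences together:
\begin{equation}\label{eq:seq}
(\e_n)\subset(0,\e_0)\text{ is constant or tends to }0,\qquad\e=\lim\e_n .
\end{equation}
In both cases $\Om_{\e_n}\subset\Om_\e$, and $|\Om_\e\setminus\Om_{\e_n}|\to0$ by \eqref{eq:volume}.

\begin{definition}\label{def:oc}
Assume \eqref{eq:seq}. For $\Xi_n=(\theta_n,u_n,\phi_n,\mu_n)\in\fX^{\e_n}$ and $\Xi=(\theta,u,\phi,\mu)\in\fX^\e$, the notation $\Xi_n\oc\Xi$ means that
\begin{align*}
(\ol{\theta_n},\ol{\nabla u_n},\ol{\mu_n},\ol{\nabla\mu_n})&\wto(\ol\theta,\ol{\nabla u},\ol\mu,\ol{\nabla\mu})&&\text{weakly in }L^2(\Om_T),\\
(\ol{u_n},\ol{\nabla\phi_n})&\to(\ol u,\ol{\nabla\phi})&&\text{strongly in }L^2(\Om_T),\\
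\ol{\phi_n}&\to\ol\phi&&\text{strongly in }C([0,T];L^2(\Om)).
\end{align*}
\end{definition}

For $\e=0$ this is \cite[Definition~4.8]{CDH}. A family converges as $\e\to0$ if it does so along every sequence $\e_n\to0$.

\subsection{Stability and existence}

\begin{proposition}[Stability]\label{prop:stab}
Assume \eqref{eq:seq}. Let $V^n\subset V_{\e_n}$ and $W^n\subset W_{\e_n}$ be closed subspaces such that
\begin{equation}\label{eq:approx}
\inf_{z\in V^n}\|v-z\|_{H^1(\Om_{\e_n})}+\inf_{z\in W^n}\|w-z\|_{H^1(\Om_{\e_n})}\to0\qquad\text{for all }v\in V_\e,\ w\in W_\e .
\end{equation}
Let $(u_n,\phi_n,\mu_n)$ be dissipative solutions in $(V^n,W^n)$ whose forces $\theta_n$ are bounded in $L^2L^2$ and whose initial values satisfy
\begin{equation}\label{eq:data}
\|u_n^\ini-u_0^\e\|_{L^2(\Om_{\e_n})}+\|\phi_n^\ini-\phi_0\|_{H^1(\Om_{\e_n})}\to0 .
\end{equation}
Then, along a subsequence, $(\theta_n,u_n,\phi_n,\mu_n)\oc\Xi$ for some $\Xi\in\Ac^\e$, and the limit state is dissipative.
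\end{proposition}

\begin{theorem}[Existence]\label{thm:exist}
Let $0<\e<\e_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each force $\theta\in L^2(S\times\Om_\e)^3$ has at least one weak solution at level $\e$.
\item There is an optimal pair in $\Ac^\e$.
\end{enumerate}
\end{theorem}

\subsection{Homogenization of the state system}

\begin{theorem}\label{thm:state}
Each force $\theta\in L^2(\Om_T)^3$ has exactly one weak solution $\Sc(\theta)$ at level $0$. If $\e_n\to0$ and the controls of $\Xi_n\in\Ac^{\e_n}$ satisfy $\ol{\theta_n}\wto\theta$ in $L^2(\Om_T)^3$, then $\Xi_n\oc(\theta,\Sc(\theta))$.
\end{theorem}

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence and homogenization of the control problem}

\begin{theorem}[Sequential $\Gamma$-convergence]\label{thm:gamma}
Under the assumptions of Section~\ref{sec:setting}, the functionals $\Jc^\e$ are equicoercive and $\Gamma$-converge to $\Jc^0$ in the following sense. Let $\e_n\to0$ and $\Xi_n\in\fX^{\e_n}$.
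\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sup_n\Jc^{\e_n}(\Xi_n)<\infty$, then from any subsequence of $(\Xi_n)$ one can extract another that $\mathrm{oc}$-converges to an element of $\Ac^0$.
\item If $\Xi_n\oc\Xi$, then $\Jc^0(\Xi)\le\liminf_n\Jc^{\e_n}(\Xi_n)$. In particular $\Xi\in\Ac^0$ when the right side is finite.
\item Each $\Xi\in\Ac^0$ is the $\mathrm{oc}$-limit, as $\e\to0$, of a family $\Xi^\e\in\Ac^\e$ with $\Jc^\e(\Xi^\e)\to\Jc^0(\Xi)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Homogenization of the OCP]\label{thm:ocp}
Under the assumptions of Section~\ref{sec:setting}, $m_\e\to m_0$ as $\e\to0$. Moreover, let $\e_n\to0$ and let $\Xi_n\in\Ac^{\e_n}$ be optimal pairs with controls $\theta_n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item From any subsequence of $(\Xi_n)$ one can extract another that $\mathrm{oc}$-converges to an element of $\Ac^0$.
\item If $\Xi_n\oc\Xi=(\theta,u,\phi,\mu)$ along a subsequence, then $\Jc^0(\Xi)=m_0$, and $\ol{\theta_n}\to\theta$ strongly in $L^2(\Om_T)^3$ along that subsequence.
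\end{enumerate}
In particular $m_0$ is attained.
\end{theorem}

\section{Preliminary results and a priori estimates}\label{sec:prelim}

In this section $0<\e<\e_0$.

\subsection{Extension and uniform inequalities}

\begin{lemma}\label{lem:ext}
There are linear extension operators $E_\e:W_\e\to H^1(\Om)$ whose norms are bounded uniformly in $\e$. Moreover,
\begin{equation}\label{eq:SK}
\|w\|_6\le C\|w\|_{H^1}\quad(w\in W_\e),\qquad\|v\|_{H^1}\le C\|Dv\|\quad(v\in V_\e).
\end{equation}
\end{lemma}

\begin{proof}
The set $U=B\setminus\ol\Oc$ is a bounded Lipschitz domain. Let $P_0:H^1(U)\to H^1(B)$ be a bounded extension operator, and let $\pi$ be the $L^2(U)$-orthogonal projection onto the affine functions. Then $Pw=\pi w+P_0(w-\pi w)$ is a bounded extension operator that reproduces affine functions. We apply it to vector fields componentwise. Subtracting a constant from $w$, or an affine field with $Dr=0$ from $v$, we obtain from (F2)
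\[
\|\nabla Pw\|_{L^2(B)}\le C\|\nabla w\|_{L^2(U)},\qquad\|DPv\|_{L^2(B)}\le C\|Dv\|_{L^2(U)} .
\]
Define $E_\e$ by using the rescaled operator $P$ in each $B_\kappa$. The two inequalities are scale invariant, and the bound $\|Pw\|_{L^2(B)}\le C\|w\|_{H^1(U)}$ becomes
\[
\|E_\e w\|_{L^2(B_\kappa)}\le C\|w\|_{L^2(B_\kappa\cap\Om_\e)}+Ca_\e\|\nabla w\|_{L^2(B_\kappa\cap\Om_\e)} .
\]
Summing the squares over the disjoint balls gives $\|E_\e w\|_{H^1(\Om)}\le C\|w\|_{H^1}$ and $\|DE_\e v\|_{L^2(\Om)}\le C\|Dv\|$. Since $E_\e V_\e\subset H_0^1(\Om)^3$, the Sobolev and Korn inequalities on $\Om$ give \eqref{eq:SK}.
\end{proof}

\subsection{Solenoidal test fields}

The next lemma is the only place where $\alpha>3$, rather than $\alpha>1$, is needed.

\begin{lemma}\label{lem:test}
For each $v\in V_0$ we have $\inf_{z\in V_\e}\|v-z\|_{H^1(\Om_\e)}\to0$ as $\e\to0$.
\end{lemma}

\begin{proof}
By (F3) we may assume $v\in C_c^\infty(\Om)^3$. As $\dv v=0$, Poincar\'e's formula
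\[
\Psi_\kappa(x)=\Big(\int_0^1s\,v(x_\kappa+s(x-x_\kappa))\md s\Big)\times(x-x_\kappa)
\]
gives $\curl\Psi_\kappa=v$. On $B_\kappa$ we have $|\Psi_\kappa|\le C_va_\e$ and $|\nabla\Psi_\kappa|+|\nabla^2\Psi_\kappa|\le C_v$. Fix $\eta\in C_c^\infty(B)$ equal to $1$ near $\ol\Oc$ and set
\[
z=v-\sum_{\kappa\in\Kc_\e}\curl\Big(\eta\Big(\frac{x-x_\kappa}{a_\e}\Big)\Psi_\kappa\Big).
\]
This field is divergence free and vanishes near $\partial\Om$ and near each obstacle, so $z|_{\Om_\e}\in V_\e$. The difference $v-z$ is supported in the balls, where $|v-z|+|\nabla(v-z)|\le C_v/a_\e$. By \eqref{eq:volume},
\[
\|v-z\|^2_{H^1(\Om)}\le C_v\,\e^{-3}a_\e=C_v\,\e^{\alpha-3}\to0 .\qedhere
\]
\end{proof}

\subsection{A priori estimates}

\begin{lemma}\label{lem:apriori}
Let $(u,\phi,\mu)$ be a dissipative solution in $(V,W)$ with $\|u^\ini\|+\|\phi^\ini\|_{H^1}+\|\theta\|_{L^2L^2}\le M$. Then all norms in \eqref{eq:class} and \eqref{eq:products} are at most $C_M$. Moreover, for $(y,Z)=(u,V)$ and for $(y,Z)=(\phi,W)$,
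\begin{equation}\label{eq:holder}
|(y(t)-y(s),z)|\le C_M|t-s|^{1/4}\|z\|_{H^1}\qquad\text{for all $z\in Z$ and all $s,t$ outside a null set.}
\end{equation}
The constant $C_M$ does not depend on $\e$, $V$ or $W$, and it also serves on any shorter time interval.
\end{lemma}

\begin{proof}
Let $K(t)=1+\Ec(u(t),\phi(t))$. This function is in $L^\infty(S)$ by \eqref{eq:class}. Since $\|\phi\|_4^4\le CK$,
\[
\|G(\phi)\|\le CK^{1/4},\qquad\|\nabla\phi\|+\|F'(\phi)\|_{4/3}\le CK^{3/4}.
\]
Taking $w=\mu$ in \eqref{eq:mu} and using $\|\mu\|_4\le C\|\mu\|_{H^1}$ gives $\|\mu\|^2\le CK^{3/4}\|\mu\|_{H^1}$. Add $\|\nabla\mu\|^2$ and divide by $\|\mu\|_{H^1}$ to get
\begin{equation}\label{eq:mubound}
\|\mu\|_{H^1}\le\|\nabla\mu\|+CK^{3/4}.
\end{equation}
Consequently
\[
|(\theta,u)|+\lambda|(G(\phi),\mu)|\le\|\theta\|^2+\frac\lambda2\|\nabla\mu\|^2+CK .
\]
Inserting this in \eqref{eq:energy} and applying Gr\"onwall's lemma bounds $K$ in $L^\infty(S)$ and $Du$, $\nabla\mu$ in $L^2L^2$. By \eqref{eq:SK} and \eqref{eq:mubound}, the norms in \eqref{eq:class} are bounded, and hence so are those in \eqref{eq:products}. The integrands of \eqref{eq:u} and \eqref{eq:phi} therefore have $L^{4/3}(S)$ norms at most $C_M\|v\|_{H^1}$ and $C_M\|w\|_{H^1}$. H\"older's inequality in time gives \eqref{eq:holder}.
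\end{proof}

\section{Compactness in the perforated domain}\label{sec:compact}

Assume \eqref{eq:seq}, and let $\chi_n$ and $\chi$ be the indicator functions of $\Om_{\e_n}$ and $\Om_\e$. For each fixed $g$ in $L^2(\Om)$ or $L^2(\Om_T)$ we have $\chi_ng\to\chi g$ in norm. It follows that, in either space,
\begin{equation}\label{eq:chi}
g_n\to g\ \Longrightarrow\ \chi_ng_n\to\chi g,\qquad\qquad g_n\wto g\ \Longrightarrow\ \chi_ng_n\wto\chi g .
\end{equation}

\subsection{Compactness by time averages}

\begin{lemma}\label{lem:compact}
Let $p\in\{2,\infty\}$ and let $Z_n$ be closed subspaces of $W_{\e_n}$, or of $W_{\e_n}^3$. Suppose that $y_n$ is bounded in $L^p(S;Z_n)$ and that $(y_n,Z_n)$ satisfies \eqref{eq:holder} with a constant independent of $n$. Then $(\ol{y_n})$ is relatively compact in $L^p(S;L^2(\Om))$.
\end{lemma}

\begin{proof}
Divide $S$ into $N$ intervals of length $h=T/N$. Let $y_n^h$ be the step function equal on each interval to the mean of $y_n$ over it. Average \eqref{eq:holder} in $s$ over the interval containing $t$, and then choose $z=y_n(t)-y_n^h(t)\in Z_n$. This gives, for a.e.\ $t$,
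\[
\|y_n(t)-y_n^h(t)\|^2\le Ch^{1/4}\|y_n(t)-y_n^h(t)\|_{H^1}.
\]
Averaging does not increase the $L^pH^1$ norm, so $\|y_n-y_n^h\|_{L^pL^2}\le Ch^{1/8}$ for all $n$.

For fixed $h$, the $N$ values of $E_{\e_n}y_n^h$ are bounded in $H^1(\Om)$. By (F1) and \eqref{eq:chi}, the sequence $\ol{y_n^h}=\chi_nE_{\e_n}y_n^h$ is relatively compact in $L^p(S;L^2(\Om))$. Since $h$ is arbitrarily small, $(\ol{y_n})$ is totally bounded.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

\begin{proof}
Lemma~\ref{lem:apriori} applies with $M$ independent of $n$. We pass to subsequences without relabeling.

\smallskip
\textbf{Step 1: The limit fields.}
We may assume that $\ol{\theta_n}$ converges weakly in $L^2(\Om_T)$ and that $E_{\e_n}u_n$, $E_{\e_n}\phi_n$, $E_{\e_n}\mu_n$ converge weakly in $L^2(S;H^1(\Om))$. Let $\theta,u,\phi,\mu$ be the restrictions of the limits to $\Om_\e$. By \eqref{eq:chi}, the zero extensions of $\theta_n,u_n,\phi_n,\mu_n$ and of the three gradients converge weakly in $L^2(\Om_T)$ to those of the corresponding limit quantities.

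In particular $\dv u=0$, and the $L^\infty$ bounds in time pass to the limit. Also $u=0$ on $\partial\Om$, because $E_{\e_n}u_n\in L^2(S;H^1_0(\Om)^3)$. Obstacles are present in the limit only if $\e_n=\e$ for all $n$, and then the condition $u\cdot\mathbf n=0$ is preserved by weak convergence. Thus \eqref{eq:class} holds with $(V,W)=(V_\e,W_\e)$.

Lemma~\ref{lem:compact} with $p=2$ gives $\ol{u_n}\to\ol u$ in $L^2(\Om_T)$, and we may assume $\ol{u_n}(t)\to\ol u(t)$ in $L^2(\Om)$ for a.e.\ $t$. With $p=\infty$ it gives $\ol{\phi_n}\to\ol\phi$ in $C([0,T];L^2(\Om))$, since each $\phi_n$ is continuous in time. Interpolating with the $L^\infty L^6$ bound, we also get $\ol{\phi_n}\to\ol\phi$ in $L^4(\Om_T)$.

\smallskip
\textbf{Step 2: The equations.}
Consider the zero extensions of the five quantities in \eqref{eq:products}. Each of $u_n\otimes u_n$, $\phi_n\nabla\mu_n$, $\phi_nu_n$ is the product of a strongly and a weakly convergent sequence in $L^2(\Om_T)$. The terms $F'(\phi_n)$ and $G(\phi_n)$ converge in $L^1(\Om_T)$ by the $L^4$ convergence of $\ol{\phi_n}$. So all five converge weakly in $L^1(\Om_T)$ to the expected limits. They are bounded in the reflexive spaces listed in \eqref{eq:products}, and hence converge weakly in those spaces.

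Given $v\in V_\e$ and $w\in W_\e$, take approximations $v_n\in V^n$ and $w_n\in W^n$ from \eqref{eq:approx}. By \eqref{eq:SK} and $|\Om_\e\setminus\Om_{\e_n}|\to0$, we have $\ol{v_n}\to\ol v$ in $L^6(\Om)$ and $\ol{\nabla v_n}\to\ol{\nabla v}$ in $L^2(\Om)$. The same holds for $w_n$. Use these test functions in \eqref{eq:u}, in \eqref{eq:phi}, and in \eqref{eq:mu} integrated over $(0,t)$. Every term pairs a weakly convergent sequence with a strongly convergent one, the initial values converge by \eqref{eq:data}, and $\Rey_{\e_n}\to\Rey_\e$. Hence the three identities pass to the limit for all $t$ outside a null set independent of $v$ and $w$. Differentiating the third in $t$ and using the separability of $W_\e$ recovers \eqref{eq:mu}.

\smallskip
\textbf{Step 3: The phase gradient and the energy.}
Testing \eqref{eq:mu} with $\phi_n$, and its limit with $\phi$, gives
\[
\int_S\|\nabla\phi_n\|^2\md t=\int_S(\mu_n-F'(\phi_n),\phi_n)\md t\longrightarrow\int_S(\mu-F'(\phi),\phi)\md t=\int_S\|\nabla\phi\|^2\md t .
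\]
So the weak convergence of $\ol{\nabla\phi_n}$ is strong, and all convergences in Definition~\ref{def:oc} are proved.

Together with Step~1, this shows that $\Ec(u_n,\phi_n)\to\Ec(u,\phi)$ in $L^1(S)$, and thus a.e.\ along a subsequence. The initial energies converge by \eqref{eq:data} and \eqref{eq:SK}. In \eqref{eq:energy}, the integral on the left is weakly lower semicontinuous. The integral on the right converges, because $\ol{u_n}$ and $\ol{G(\phi_n)}$ converge strongly in $L^2(\Om_T)$. Hence the limit is dissipative and $(\theta,u,\phi,\mu)\in\Ac^\e$.
\end{proof}

\subsection{Existence of microscopic weak solutions}

\begin{proof}[Proof of Theorem~\ref{thm:exist}\textup{(i)}]
Take increasing finite-dimensional subspaces $V^n\subset V_\e$ and $W^n\subset W_\e$ with dense unions. Choose initial values in them that satisfy \eqref{eq:data} with $\e_n=\e$. In $(V^n,W^n)$, equation \eqref{eq:mu} expresses $\mu$ as a polynomial function of $\phi$. Then \eqref{eq:u}--\eqref{eq:phi} is an ordinary differential equation with a locally Lipschitz vector field and an $L^2$ forcing term, so it has a local absolutely continuous solution.

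Differentiate \eqref{eq:u} and \eqref{eq:phi}, test them with $u$ and $\lambda\mu$, and test \eqref{eq:mu} with $\lambda\partial_t\phi$. The convective term vanishes by \eqref{eq:skew}, and the terms $\pm\lambda(\phi u,\nabla\mu)$ cancel. The result is \eqref{eq:energy} with equality. By Lemma~\ref{lem:apriori} the solution stays bounded, so it exists on all of $S$. Now apply Proposition~\ref{prop:stab} with $\e_n=\e$ and $\theta_n=\theta$.
\end{proof}

\section{The homogenized system}\label{sec:hom}

Define $A:W_0\to W_0'$ by $\langle Aw,z\rangle=(w,z)_{H^1}=(w,z)+(\nabla w,\nabla z)$. This is $I-\Delta$ on $\Om$ with the Neumann condition.

\subsection{A pointwise bound}

\begin{lemma}[Stampacchia]\label{lem:Linfty}
If $w\in W_0$ and $Aw\in L^2(\Om)$, then $\|w\|_\infty\le C\|Aw\|$.
\end{lemma}

\begin{proof}
Normalize $\|Aw\|=1$. For $\ell\ge0$ put $w_\ell=(w-\ell)_+$, $\sigma(\ell)=|\{w>\ell\}|$ and $I(\ell)=\int_\Om w_\ell\md x=\int_\ell^\infty\sigma$. The Sobolev and H\"older inequalities give
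\[
\|w_\ell\|_6^2\le C\|w_\ell\|_{H^1}^2\le C(w,w_\ell)_{H^1}\le C\|w_\ell\|\le C\sigma^{1/3}\|w_\ell\|_6 .
\]
Hence $I\le\sigma^{5/6}\|w_\ell\|_6\le C\sigma^{7/6}$. Thus $I(0)\le C$ and $I'=-\sigma\le-cI^{6/7}$ a.e., with $c>0$. While $I$ is positive, $I^{1/7}$ decreases at rate at least $c/7$. So $I$ vanishes at some $\ell\le C$, that is, $w\le C$. The same argument applies to $-w$.
\end{proof}

\subsection{Uniqueness and convergence of the states}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
In Steps 1 and 2, $(u_i,\phi_i,\mu_i)$, $i=1,2$, are weak solutions at level $0$ with the same force. Constants may depend on $\|\phi_i\|_{L^\infty H^1}$, and
\[
k=1+\|u_1\|_{H^1}+\|\mu_1\|_{H^1}+\|\mu_2\|_{H^1}\in L^2(S).
\]

\textbf{Step 1: Bounds for each solution.}
For a.e.\ $t$, equation \eqref{eq:mu} reads $A\phi_i=\mu_i+2\phi_i-\phi_i^3\in L^2(\Om)$. By Lemma~\ref{lem:Linfty}, $\phi_i(t)$ is bounded. So $\phi_i^3$, and with it $A\phi_i$, belongs to $H^1(\Om)$. Since $(\phi_i,\phi_i^3)_{H^1}\ge0$,
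\[
\|A\phi_i\|^2=(\phi_i,A\phi_i)_{H^1}\le(\phi_i,\mu_i+2\phi_i)_{H^1}\le Ck .
\]
Using Lemma~\ref{lem:Linfty} again, and then $\|\phi_i^3\|_{H^1}\le3\|\phi_i\|_\infty^2\|\phi_i\|_{H^1}$, we find
\begin{equation}\label{eq:reg}
\|\phi_i\|_\infty^2\le Ck,\qquad\|A\phi_i\|_{H^1}\le Ck .
\end{equation}

\textbf{Step 2: Uniqueness.}
Let $(u,\phi,\mu)$ be the first solution minus the second. Then
\[
\mu=A\phi+q\phi,\qquad q=\phi_1^2+\phi_1\phi_2+\phi_2^2-2,\qquad\|q\|_\infty+\|\nabla q\|^2\le Ck,
\]
where the bound comes from \eqref{eq:reg}. Define $X,Y\ge0$ by
\[
X^2=\frac1\lambda\|u\|^2+\|\phi\|_{H^1}^2,\qquad Y^2=\frac{2\nu}\lambda\|Du\|^2+\|A\phi\|_{H^1}^2 .
\]
Korn's inequality, the identity $\|A\phi\|^2=(\phi,A\phi)_{H^1}$ and Lemma~\ref{lem:Linfty} give
\begin{equation}\label{eq:XY}
\|u\|_{H^1}\le CY,\qquad\|A\phi\|^2+\|\phi\|_\infty^2\le CXY .
\end{equation}

We test the difference of the momentum equations with $u/\lambda$, which is allowed by (F4) and Remark~\ref{rem:same}. We test the difference of the phase equations with $A\phi$, which lies in $L^2H^1$ by \eqref{eq:reg}. To justify the chain rule for this test, let $P_N$ be the projection onto the first $N$ eigenfunctions of $A$. It is orthogonal in both $L^2$ and $H^1$. In finite dimensions,
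\[
\|P_N\phi(t)\|_{H^1}^2=2\int_0^t\langle\partial_t\phi,P_NA\phi\rangle\md s .
\]
Since $P_NA\phi\to A\phi$ in $L^2H^1$, the same identity holds without $P_N$. Thus $X^2$ agrees a.e.\ with an absolutely continuous function that vanishes at $t=0$.

Write $\phi_1\nabla\mu_1-\phi_2\nabla\mu_2=\phi\nabla\mu_1+\phi_2\nabla\mu$ and $\phi_1u_1-\phi_2u_2=\phi u_1+\phi_2u$, and add the two tested equations. The terms $\pm(\phi_2u,\nabla A\phi)$ cancel, leaving
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}X^2+Y^2={}&(\phi u_1,\nabla A\phi)-(\phi u,\nabla\mu_1)+\big(A\phi-G(\phi_1)+G(\phi_2),A\phi\big)\\
&-\big(\nabla(q\phi),\nabla A\phi+\phi_2u\big).
\end{align*}
By $\|fg\|\le C\|f\|_{H^1}\|g\|_{H^1}$, the Lipschitz bound for $G$ and \eqref{eq:XY}, each of the first three terms on the right is at most $CkXY$. In the last term, $\|\nabla A\phi+\phi_2u\|\le CY$ and
\[
\|\nabla(q\phi)\|\le\|q\|_\infty\|\nabla\phi\|+\|\nabla q\|\,\|\phi\|_\infty\le CkX+C(kXY)^{1/2}.
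\]
Young's inequality now gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}X^2+Y^2\le CkXY+C(kX)^{1/2}Y^{3/2}\le Y^2+Ck^2X^2 .
\]
As $k^2\in L^1(S)$, Gr\"onwall's lemma yields $X=0$. Hence $u=0$ and $\phi=0$, and then $\mu=0$.

\smallskip
\textbf{Step 3: Existence and convergence.}
Let $\e_n\to0$ and let $\Xi_n\in\Ac^{\e_n}$ have controls with $\ol{\theta_n}\wto\theta$. Such sequences exist for every $\theta$: apply Theorem~\ref{thm:exist}(i) to the restrictions of $\theta$. By Lemma~\ref{lem:test}, the spaces $V^n=V_{\e_n}$ and $W^n=W_{\e_n}$ satisfy \eqref{eq:approx}, and \eqref{eq:data} holds by assumption. By Proposition~\ref{prop:stab}, every subsequence of $(\Xi_n)$ has a further subsequence converging to an element of $\Ac^0$ with control $\theta$. So such an element exists. It is unique by Step~2, and therefore the whole sequence converges to it.
\end{proof}

\section{Proofs of the results on the control problems}\label{sec:control}

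Assume \eqref{eq:seq} and $\Xi_n\oc\Xi$. The tracking terms in \eqref{eq:cost} converge, by \eqref{eq:chi} and the strong convergences in Definition~\ref{def:oc}. Weak convergence of the controls gives $\|\ol{\theta_n}\|^2=\|\ol\theta\|^2+\|\ol{\theta_n}-\ol\theta\|^2+o(1)$, with norms in $L^2(\Om_T)$. Therefore
\begin{equation}\label{eq:defect}
J^{\e_n}(\Xi_n)=J^\e(\Xi)+\frac\beta2\|\ol{\theta_n}-\ol\theta\|^2_{L^2(\Om_T)}+o(1).
\end{equation}

\subsection{Existence of microscopic optimal pairs}

\begin{proof}[Proof of Theorem~\ref{thm:exist}\textup{(ii)}]
By part (i), $m_\e<\infty$. A minimizing sequence has bounded controls, since $\beta>0$. Apply Proposition~\ref{prop:stab} with $\e_n=\e$ and $(V^n,W^n)=(V_\e,W_\e)$. A subsequence converges to some $\Xi\in\Ac^\e$, and $J^\e(\Xi)\le m_\e$ by \eqref{eq:defect}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gamma} and~\ref{thm:ocp}}

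\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
(i) The $\Xi_n$ are admissible and their controls are bounded. Extract a subsequence with weakly convergent controls and apply Theorem~\ref{thm:state}.

(ii) We may assume that the lower limit is finite, and pass to a subsequence of admissible $\Xi_n$ that realizes it. Then $\Xi\in\Ac^0$ by Theorem~\ref{thm:state}, and \eqref{eq:defect} gives the inequality.

(iii) Write $\Xi=(\theta,\Sc(\theta))$. By Theorem~\ref{thm:exist}(i) there is $\Xi^\e\in\Ac^\e$ with control $\theta|_{S\times\Om_\e}$. The zero extensions of these controls converge strongly to $\theta$. Hence $\Xi^\e\oc\Xi$ by Theorem~\ref{thm:state}, and the costs converge by \eqref{eq:defect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ocp}]
The set $\Ac^0$ is nonempty, so Theorem~\ref{thm:gamma}(iii) gives $\limsup_{\e\to0}m_\e\le m_0<\infty$. Assertion (i) then follows from Theorem~\ref{thm:gamma}(i).

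Suppose that $\Xi_n\oc\Xi$ along a subsequence. Then $\Xi\in\Ac^0$ by Theorem~\ref{thm:gamma}(ii), and along that subsequence \eqref{eq:defect} reads
\[
\big(J^0(\Xi)-m_0\big)+\frac\beta2\|\ol{\theta_n}-\theta\|^2_{L^2(\Om_T)}=m_{\e_n}-m_0+o(1).
\]
Both terms on the left are nonnegative, and the upper limit of the right side is at most $0$. Hence $J^0(\Xi)=m_0$ and $\ol{\theta_n}\to\theta$ strongly, which is (ii). It also follows that $m_{\e_n}\to m_0$ along the subsequence. By Theorem~\ref{thm:exist}(ii) and assertion (i), every sequence $\e_n\to0$ has such a subsequence. Therefore $m_\e\to m_0$.
\end{proof}

\end{document}
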